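# SUPERPOLYNOMIAL ACCURACY OF A NORMALIZED GRADIENT PENALTY METHOD WITH A FIXED DETERMINISTIC SCHEDULE IN SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

Penalty functions go back to Courant, and their classical theory is set out by Fiacco and McCormick [1]. Evtushenko [2] raised three objections to the standard procedure.

1) It calls for a whole series of unconstrained minimizations.

2) These become ill-conditioned as the penalty coefficient grows.

3) It does not yield solutions of high accuracy.

He answered the first two, in part, by increasing the coefficient during a single run of the gradient method. The third he left standing. For later single-loop penalty methods, the general error bounds are powers of the number of steps (see, for example, [3]).

We show that, in exact arithmetic, the choice of step lengths alone gives an accuracy better than any such power. The method moves along the normalized antigradient of the quadratic penalty function. Its step lengths and penalty coefficients are two explicit numerical sequences, fixed in advance. It uses no multiplier updates, momentum, function values, line searches or random numbers.

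Consider a convex program in $n$ variables, with locally Lipschitz gradients and a nonempty compact solution set. For all small $\delta$, the method attains accuracy $\delta$ at a prescribed step whose number is at most

$$\exp\big(O(n(\log\log 1/\delta)^2)\big).$$

No strong convexity, constraint qualification or error bound is needed. One schedule serves all dimensions at once, with the bound $\exp(O((\log\log 1/\delta)^3))$ (Theorem 2). If the objective is strongly convex, the gradients are Lipschitz and the Slater condition holds, then $n$ can be replaced by the number of constraints plus one (Theorem 3).

These results rest on an estimate for unconstrained minimization (Theorem 1), which also appears to be new. Normalized steps are due to Shor [4], and their usual guarantee after $N$ steps on a smooth convex function is $O(1/N)$ [5]. Without normalization, the silver schedule of Altschuler and Parrilo [6] has the rate $N^{-\log_2(1+\sqrt2)}$. No deterministic schedule of that kind has a better exponent when the dimension is unrestricted [7, 8].

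The closest works are [9] and [10]. Kelner et al. [9] obtain polylogarithmic dependence on the condition number by nesting long and short steps. They assume that the objective is a sum of a fixed number of well-conditioned functions on orthogonal subspaces. Davis, Drusvyatskiy and Jiang [10] obtain local nearly linear convergence with adaptive steps under fourth-order growth. We take the idea of nesting from these papers, but require only convexity and smoothness. The recursion (6) below is modelled on Parys's algorithm for parity games [11].

The accuracy is claimed only at prescribed steps, and the constants are far too large for practice. Cutting-plane methods, which process past gradients, are much faster in fixed dimension [12]. Our concern is what the simplest penalty scheme can do.

## Statement of Problem and Some Definitions

Let $E_n$ be Euclidean $n$-space. The problem is

$$\text{minimize } F(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\le 0. \tag{1}$$

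The map $g:E_n\to E_e$ is affine. The function $F$ and the components of $h:E_n\to E_c$ are convex and have locally Lipschitz gradients. We write $X_*$ for the solution set, $F_*$ for the optimal value, and $U(x,r)$ for the closed ball with centre $x$ and radius $r$. The distance from $x$ to a set $M$ is $\rho(x,M)$, which is infinite if $M$ is empty.

The penalty function is

$$P(x,\tau)=F(x)+\tau S(x),\qquad S(x)=\tfrac12\big(\|g(x)\|^2+\|h_+(x)\|^2\big),$$

where $h^i_+=\max[0,h^i]$. It is convex in $x$, with gradient

$$P_x=F_x+\sum_{i=1}^e p^ig^i_x+\sum_{i=1}^c w^ih^i_x,\qquad p=\tau g(x),\quad w=\tau h_+(x). \tag{2}$$

We study the method

$$x_{s+1}=x_s-\alpha_s\frac{P_x(x_s,\tau_s)}{\|P_x(x_s,\tau_s)\|},\qquad s=0,1,\dots \tag{3}$$

The point does not move if the gradient vanishes.

*Definition:* A pair $(x,\tau)$ is a *$\delta$-solution* of (1) if none of the numbers $F(x)-F_*$, $\|g(x)\|$, $\|h_+(x)\|$, $\|P_x(x,\tau)\|$ exceeds $\delta$.

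By (2), the vectors $p$ and $w$ are then approximate dual variables.

While $\tau_s$ is constant, (3) acts on a single function. Let $f$ be any convex, continuously differentiable function on $E_n$.

*Definition:* A *string* $\sigma=(\alpha_0,\dots,\alpha_{N-1})$ is a finite, possibly empty, sequence of positive numbers. Its *size* is $\|\sigma\|=(\sum\alpha_s^2)^{1/2}$. A *run* of $\sigma$ is a sequence $x_0,\dots,x_N$ such that

$$x_{s+1}=x_s-t_sf_x(x_s),\qquad t_s=\alpha_s/\|f_x(x_s)\|,$$

with $t_s=0$ if $f_x(x_s)=0$. The *time* of the run is $T=\sum t_s$.

For every point $z$ we have

$$\|x_{s+1}-z\|^2\le\|x_s-z\|^2-2t_s\,(f_x(x_s),x_s-z)+\alpha_s^2. \tag{4}$$

By convexity, the scalar product in (4) is at least $f(x_s)-f(z)$, and also at least $(f_x(z),x_s-z)$. Finally, put

$$Z(\gamma)=\{x\mid\|f_x(x)\|\le\gamma\},\qquad C(\beta)=\{x\mid f(x)\le\beta\},\qquad \mu(x,r)=\min_{U(x,r)}f .$$

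## Choice of Step Lengths

Fix positive integers $m$ and $\nu$ such that $q=2^\nu\ge800m$. Put $\varepsilon=2^{-q}$ and $I=(4m+1)\nu$. Strings written side by side are concatenated, and $[\sigma]^J$ means $J$ consecutive copies of $\sigma$.

For $0<r\le q$ let $L_0(r)$ be empty. For $i=1,\dots,I$ define

$$B_i(r)=\big[\,L_{i-1}(2r/q)\ \ (r/q^7)\,\big]^{q^{11}}, \tag{5}$$

$$D_i(r)=B_i(r)\,D_i(r/2)\,B_i(r), \tag{6}$$

$$H_i(r)=\big[D_i(r/q^{16})\big]^{q^{19}}, \tag{7}$$

$$L_i(r)=H_i(r)\,L_i(r/2). \tag{8}$$

In (5), $(r/q^7)$ is a string of one step. Formulas (6) and (8) apply when $r>\varepsilon$. For $r\le\varepsilon$ we put $D_i(r)=B_i(r)$ and let $L_i(r)$ be empty.

**Lemma 1** The sizes of these strings satisfy

$$\|B_i(r)\|\le\frac r{2q},\qquad\|D_i(r)\|\le\frac rq,\qquad\|H_i(r)\|^2\le\frac{r^2}{q^{15}},\qquad\|L_i(r)\|\le\frac r{q^7}.$$

The string $L_I(r)$ has at most $2^{165m\nu^2}$ terms.

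Assume the bound for $L_{i-1}$. Then $\|B_i(r)\|^2\le2q^{11}r^2/q^{14}\le r^2/(4q^2)$. Summing a geometric series gives $\|D_i(r)\|^2\le 2r^2/(3q^2)$. The bound for $H_i$ follows, and another geometric series gives the bound for $L_i$.

At most $q+\nu$ halvings bring $r$ down to $\varepsilon$ or below. So $D_i$ consists of at most $3q$ strings $B_i$, and $L_i$ of at most $2q$ strings $H_i$. If $N_i$ is the largest number of terms in a string $L_i(r)$, then $N_i\le6q^{32}(N_{i-1}+1)$. Hence $N_i+1\le q^{33i}$, and it remains to note that $I\le5m\nu$.

## Minimization without Constraints

The strings $L_i$ serve to reach a point where the gradient is small. A step from such a point is useful for descent, and the strings $D_i$ exploit this. Repeated descent in turn leads to points with smaller gradient. We name the two effects as follows.

*Definition:* A run $x_0,\dots,x_N$ *lands at* $(r,\gamma)$ if

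$$\rho(x_0,Z(\gamma))\le r\quad\text{implies}\quad\|f_x(x_N)\|\le4\gamma .$$

It *descends at* $(r,\gamma)$ if $x_N$ is within $3r/q$ of $Z(\gamma)\cup C(\mu(x_0,r))$.

A fixed schedule cannot stop when it has achieved its aim. The next lemma shows that the remaining steps do little harm, even though $Z(\gamma)$ need not be convex.

**Lemma 2** If $Y$ is a set $Z(\gamma)$, a set $C(\beta)$, or a union of two such sets, then along every run

$$\rho^2(x_{s+1},Y)\le\rho^2(x_s,Y)+\alpha_s^2 .$$

The case of a union follows from the other two. We may assume that $Y$ is nonempty and $x_s\notin Y$. Let $y$ be a point of $Y$ nearest to $x_s$. By (4), it is enough to show that $(f_x(x_s),x_s-y)\ge0$. For $Y=C(\beta)$ this holds because $f(y)\le f(x_s)$.

Let $Y=Z(\gamma)$. For $t>0$ let $y_t$ minimize $f(x)+\|x-y\|^2/(2t)$, so that $y_t=y-tf_x(y_t)$. Monotonicity of the gradient gives $(f_x(y),f_x(y_t))\ge\|f_x(y_t)\|^2$. Hence $y_t\in Z(\gamma)$, and

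$$0\le\|x_s-y_t\|^2-\|x_s-y\|^2=2t\,(f_x(y_t),x_s-y)+t^2\|f_x(y_t)\|^2 .$$

Dividing by $t$ and letting $t\to0$, we get $(f_x(y),x_s-y)\ge0$. Monotonicity now yields the required inequality.

We shall also use the estimate

$$f(x)-\mu(x,r)\ge\gamma r\qquad\text{if }\|f_x\|\ge\gamma>0\text{ on }U(x,r). \tag{9}$$

Indeed, a minimizer $y$ of $f$ on this ball lies on the boundary, and $f_x(y)$ is a positive multiple of $x-y$. Therefore $f(x)-f(y)\ge(f_x(y),x-y)\ge\gamma r$.

The next two lemmas concern runs for which

$$\|f_x(x_s)\|\le1/\varepsilon\quad\text{for all }s. \tag{10}$$

**Lemma 3** Let $\gamma\ge\varepsilon$ and $a=r/q$. Let a run of $B_i(r)$ satisfy (10) and start within $2r$ of a point $z$. Suppose that every copy of $L_{i-1}(2a)$ in it lands at $(2a,\gamma')$ for all $\gamma'\ge q^2\gamma$. Then some point of the run is within $2a$ of $Z(\gamma)\cup C(f(z))$.

Suppose not. Put

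$$a_s=\Big(a^2+\sum_{j<s}\alpha_j^2\Big)^{1/2},\qquad G_s=\min_{U(x_s,a_s)}\|f_x\| .$$

Then $a\le a_s\le2a$ and $\gamma<G_s\le1/\varepsilon$. By Lemma 2, $G_s$ does not increase with $s$. It can therefore fall by more than half during at most $2q$ of the copies of $L_{i-1}(2a)$.

Take any other copy, beginning at $x_j$ and ending at $x_s$. It lands at $(2a,q^2G_j)$, so

$$\|f_x(x_s)\|\le4q^2G_j\le8q^2G_s .$$

The ball $U(x_s,a)$ misses $C(f(z))$, so (9) gives $f(x_s)-f(z)\ge aG_s$. The next step has length $a/q^6$. Consequently

$$t_s\,(f_x(x_s),x_s-z)\ge a^2/(8q^8).$$

There are at least $q^{11}/2$ such steps, and at all other steps the left side is nonnegative. Summing (4), we obtain $qr^2/8\le4r^2+a^2/4$. This is false for $q\ge800$, and the lemma is proved.

**Lemma 4** Let $\gamma\ge\varepsilon$ and $\ell=r/q^{16}$. Let a run of $H_i(r)$ satisfy (10), and suppose that every copy of $D_i(\ell)$ in it descends at $(\ell,\gamma)$.

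a) If the run lies in a ball $U(y,8qr)$, then one of its points is within $\ell$ of $Z(\gamma)$.

b) If the run starts within $r$ of $Z(\gamma)$, then it ends within $r/2$ of $Z(\gamma')$, where $\gamma'=(1+1/q)\gamma$.

Part a) is the standard argument for repeated minimization over balls (compare [13]). Suppose that it is false. Let $R=9qr$ and $J=q^{19}$, and let $z$ minimize $f$ on $U(y,R)$. Denote by $\xi_0,\dots,\xi_J$ the points at which the copies begin and end, and put $\Delta_j=\mu(\xi_j,\ell/4)-f(z)$.

Each copy descends and ends farther than $\ell$ from $Z(\gamma)$. Hence $\mu(\xi_{j+1},\ell/4)\le\mu(\xi_j,\ell)$. Take a minimizer of $f$ on $U(\xi_j,\ell/4)$ and move it the fraction $\ell/(4R)$ of the way to $z$. The resulting point lies in $U(\xi_j,\ell)$, so convexity gives

$$\Delta_{j+1}\le\big(1-\ell/(4R)\big)\Delta_j .$$

By (10), $\Delta_0\le2R/\varepsilon$. Applying (9) to the ball of radius $\ell/2$ about a minimizer on $U(\xi_J,\ell/4)$, we get $\Delta_J\ge\varepsilon\ell/2$. Together these inequalities give $\exp(q^2/36)\le36q^{17}4^q$, which is false for $q\ge800$.

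For part b) we use the Moreau envelope as a Liapunov function, as in [14]. By Lemmas 1 and 2, it is enough to find one point of the run within $r/4$ of $Z(\gamma')$. Suppose that there is none. Choose $y\in Z(\gamma)$ with $\|x_0-y\|\le r$, put $t=r/(4\gamma')$, and define

$$\varphi(x)=\min_{\xi}\Big[f(\xi)+\frac{\|\xi-x\|^2}{2t}\Big],\qquad v(x)=\varphi(x)+\gamma'\sqrt{\|x-y\|^2+r^2}.$$

The gradient of $\varphi$ is Lipschitz with constant $1/t$, and $\varphi_x(x)=(x-\xi)/t=f_x(\xi)$, where $\xi$ is the minimizing point [15]. It follows that $\|\varphi_x(x_s)\|>\gamma'$, since otherwise $\xi$ would be a point of $Z(\gamma')$ within $r/4$ of $x_s$.

By monotonicity, $(f_x,\varphi_x)\ge\|\varphi_x\|^2$ and $(f_x(x),x-y)\ge-\gamma\|x-y\|$. Thus $(f_x,v_x)\ge\gamma'^2-\gamma\gamma'\ge0$ at every point of the run. The gradient $v_x$ is Lipschitz with constant $5\gamma'/r$, so

$$v(x_s)\le v(x_0)+\frac{5\gamma'}{2r}\|H_i(r)\|^2\le f(y)+3.5\,\gamma'r .$$

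Here we used $v(x_0)\le f(y)+(2+\sqrt2)\gamma'r$. On the other hand, replacing $f$ by its tangent plane at $y$ in the definition of $\varphi$ gives

$$v(x)\ge f(y)+(\gamma'-\gamma)\|x-y\|-\gamma'r/8 .$$

Hence $\|x_s-y\|\le8qr$ for all $s$. Part a) now produces a point of the run within $\ell\le r/4$ of $Z(\gamma)\subset Z(\gamma')$. This contradiction proves the lemma.

It remains to explain why nesting of depth $I$ is enough. We count points with small gradient that the run has left behind. Seen from the current point, they lie in directions that are almost pairwise non-acute, so there can be only a few of them.

Fix a subspace $V\subset E_n$ of dimension at most $m$. For Theorems 1 and 2 we shall take $V=E_n$, and the conditions involving $V$ then hold trivially.

*Definition:* A run is *regular at level* $\gamma\ge\varepsilon$ if it satisfies (10) and the following two conditions. First, at all its points

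$$\|f_x(y)-f_x(x_s)\|\le\gamma\quad\text{whenever }\|y-x_s\|\le\varepsilon. \tag{11}$$

Second, every part of the run, leading from $x'$ to $x''$ with string $\sigma$ and time $T$, satisfies

$$\rho(x''-x',V)\le\gamma T/q^2+\big(\|x''-x'\|+\|\sigma\|\big)/q . \tag{12}$$

*Definition:* Put $\theta=200/q$. For $\gamma<1/\varepsilon$, the *rank* $\operatorname{rk}(x,r,\gamma)$ is the largest number of points $y_1,\dots,y_k\in Z(\gamma)$ such that, with $u_l=(y_l-x)/\|y_l-x\|$,

$$\|y_l-x\|\ge qr/6,\qquad\rho(u_l,V)\le\theta,\qquad(u_l,u_{l'})\le\theta\quad(l\ne l'). \tag{13}$$

For $\gamma\ge1/\varepsilon$ the rank is infinite by convention.

The rank does not decrease when $\gamma$ is increased or $r$ is decreased.

**Lemma 5** If $\gamma<1/\varepsilon$, then $\operatorname{rk}(x,r,\gamma)\le4m$.

This is a standard bound for spherical codes [16], and the proof is short. Project the $u_l$ onto $V$ and normalize them. Let $\kappa_{ll'}$ be the Gram matrix of the resulting vectors. Since $\theta\le1/(4m)$, its off-diagonal entries are at most $(\theta+\theta^2)/(1-\theta^2)\le\beta$, where $\beta=1/(2m)$. The matrix is positive semidefinite, with trace $k$ and rank at most $m$. Therefore

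$$2k\ge\sum_{l,l'}(\kappa_{ll'}-\beta)(\kappa_{ll'}+1)\ge\sum_{l,l'}\kappa_{ll'}^2-\beta k^2\ge\frac{k^2}{2m},$$

and $k\le4m$.

We can now prove the main lemma.

**Lemma 6** Let $0<r\le q$. A run of $L_I(r)$ that is regular at level $\gamma$ lands at $(r,\gamma)$. A run of $D_I(r)$ that is regular at level $\gamma$ descends at $(r,\gamma)$.

Write an index $0\le i\le I$ as $i=(4m-k)\nu+j$, with $0\le k\le4m$ and $0\le j\le\nu$. Say that a run has *type $i$ at* $(r,\gamma)$ if it is regular at level $\gamma$ and all its points $x$ satisfy

$$\operatorname{rk}(x,r,q^{-2}\gamma)\ge k,\qquad\operatorname{rk}\big(x,r,q^{2^{j+1}-4}\gamma\big)\ge k+1. \tag{14}$$

For $j=\nu$ the second condition is automatic, because $q^{2q-4}\varepsilon\ge1/\varepsilon$. So the two representations $(k,0)$ and $(k+1,\nu)$ of the same index give the same condition. Also, every regular run has type $I$. The type is preserved on passing to a part of the run, to a smaller $r$, or to a larger $\gamma$.

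We prove by induction on $i$ that, among runs of type $i$ at $(r,\gamma)$, those of $L_i(r)$ land and, for $i\ge1$, those of $D_i(r)$ descend. If $\gamma\ge1/\varepsilon$, both claims follow from (10). By Lemma 5, this disposes of $i=0$. So let $i\ge1$ and $\gamma<1/\varepsilon$, and represent $i$ with $j\ge1$.

*Descent.* We use an inner induction on the number of halvings needed to bring $r$ down to $\varepsilon$ or below. Let $a=r/q$, let $z$ minimize $f$ on $U(x_0,r)$, and put $Y=Z(\gamma)\cup C(f(z))$. Suppose that the run does not descend. Since its size is at most $a$, Lemma 2 shows that

$$\rho(x_s,Y)>2a\quad\text{for all }s. \tag{15}$$

By (9), $f(x_s)-f(z)\ge2a\gamma$. Summing (4), we find that the run stays in $U(z,2r)$ and that its time satisfies $4a\gamma T\le2r^2$, that is,

$$\gamma T/q^2\le a/2 . \tag{16}$$

If $r\le\varepsilon$, then $D_i(r)=B_i(r)$. The strings $L_{i-1}(2a)$ in it are empty, and by (11) they land at $(2a,\gamma')$ for all $\gamma'\ge\gamma$. Lemma 3 then contradicts (15).

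Let $r>\varepsilon$. Introduce the intermediate level $\gamma_0=q^{2^j-2}\gamma\ge\gamma$, and consider the three parts of (6) in turn.

The first part brings the run near $Z(\gamma_0)$. By (14) it has type $i-1$ at $(2a,q^2\gamma_0)$, since $q^{2^j-4}\cdot q^2\gamma_0=q^{2^{j+1}-4}\gamma$. By the induction hypothesis, Lemma 3 applies with $\gamma_0$ in place of $\gamma$. In view of (15), some point of this part is within $2a$ of $Z(\gamma_0)$. By Lemma 2, its last point $x'$ is within $3a$ of a point $y_0\in Z(\gamma_0)$.

The second part carries the run away from $y_0$. By the inner induction and (15), it ends within $3a/2$ of the set $C'=C(\mu(x',r/2))$. Let $x$ be any point of the third part. By Lemma 2, there is a point of $C'$ within $2a$ of $x$. That point cannot be interior to $U(x',r/2)$, for it would then minimize $f$ and belong to $Z(\gamma)$, contrary to (15). Hence

$$\|y_0-x\|\ge r/2-5a\ge r/3. \tag{17}$$

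We claim that $y_0$ raises the rank at $x$. By the first condition in (14), there are points $y_1,\dots,y_k\in Z(q^{-2}\gamma)$ satisfying (13) at $x$. Fix one of them, and put $d=\|y_l-x\|\ge qr/6$. All points of the run are within $4r\le d$ of $x$. Therefore

$$(f_x(x_s),x_s-y_l)\ge(f_x(y_l),x_s-y_l)\ge-2d\gamma/q^2 .$$

Sum (4), with $y_l$ in place of $z$, over the steps from $x'$ to $x$. Using (16), we obtain

$$d^2\le\|x'-y_l\|^2+2da+a^2=d^2-2d\,(x'-x,u_l)+\|x'-x\|^2+2da+a^2 .$$

Thus $(x'-x,u_l)\le a+17r^2/(2d)\le52a$, and so $(y_0-x,u_l)\le55a$. Moreover, (12) and (16) give

$$\rho(y_0-x,V)\le3a+a/2+(4r+a)/q\le9a .$$

By (17), the unit vector $u_0$ from $x$ towards $y_0$ satisfies $(u_0,u_l)\le165/q\le\theta$ and $\rho(u_0,V)\le27/q\le\theta$. Also $\|y_0-x\|\ge q(2a)/6$. So the points $y_0,y_1,\dots,y_k$ satisfy (13) with $2a$ in place of $r$, and

$$\operatorname{rk}(x,2a,\gamma_0)\ge k+1 .$$

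This holds at every point of the third part. Since $\gamma_0=q^{2^j-4}\cdot q^2\gamma$, that part has type $i-1$ at $(2a,q^2\gamma)$. By the induction hypothesis and Lemma 3, one of its points is within $2a$ of $Y$. This contradicts (15), so the run descends.

*Landing.* Let a run of $L_i(r)$ have type $i$ at $(r,\gamma)$ and start within $r$ of $Z(\gamma)$. By what has just been proved, all copies of $D_i$ in it descend at every level not less than $\gamma$. Apply Lemma 4b) successively to $H_i(r),H_i(r/2),\dots$. There are at most $q+\nu$ of these strings, and $(1+1/q)^{q+\nu}<3$. The run therefore ends within $\varepsilon$ of $Z(3\gamma)$. By (11), the last gradient has norm at most $4\gamma$. This completes the induction and proves the lemma.

**Theorem 1** Let $f$ be convex and continuously differentiable on $E_n$, with a minimizer $x_*$. Let $\|x_0-x_*\|\le R$, and let $f_x$ be Lipschitz with constant $\Lambda$ on $U(x_*,2R)$. Take $m=n$ and $q=2^\nu\ge800n$, and multiply the terms of $L_I(1)$ by $R$. The run of this string has $N\le2^{165n\nu^2}$ steps, and

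$$\|f_x(x_N)\|\le4\Lambda R\,2^{-q},\qquad f(x_N)-f(x_*)\le6\Lambda R^2\,2^{-q}.$$

The step lengths depend only on $n$, $\nu$ and $R$.

By scaling $x$ and $f$ we may assume that $R=\Lambda=1$. By (4) and Lemma 1, the run stays in $U(x_*,\sqrt2)$. It is therefore regular at level $\varepsilon$ with $V=E_n$. Since $x_*\in Z(\varepsilon)$, Lemma 6 gives the first inequality. The second follows by convexity.

## Exterior Point Technique

We now join these strings into one infinite schedule that involves no constants of the problem. It is divided into stages, numbered by $\nu$. Stage $\nu$ has

$$q=2^\nu,\qquad\text{step lengths }L_I(q),\qquad\text{penalty coefficient }\tau=2^{q/4}.$$

In the *schedule of order $m$*, the number $m$ is fixed, and the stages begin with the first $\nu$ such that $2^\nu\ge800m$. In the *universal schedule*, stage $\nu$ uses $m=\nu$, and the stages begin with $\nu=14$.

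In both cases Lemma 1 gives $\sum\alpha_s^2\le\sum 2^{-12\nu}<1$. It also shows that stage $\nu$ ends after a total of at most $2^{166m\nu^2}$ steps.

**Theorem 2** Let the solution set $X_*$ of the convex program (1) be nonempty and compact. Apply method (3) from any $x_0$, with the schedule of order $m\ge n$ or with the universal schedule. Then $\rho(x_s,X_*)\to0$. For all large $\nu$, the last point of stage $\nu$, together with the coefficient of that stage, is a $2^{-q/10}$-solution.

Consequently, for all small $\delta$, a $\delta$-solution is obtained at a prescribed step whose number is at most

$$2^{166\,m\,(\log_2\log_2(1/\delta)+5)^2}\qquad\text{or}\qquad2^{166\,(\log_2\log_2(1/\delta)+5)^3},$$

respectively.

We first show that the iterates are bounded. The closed convex sets $Y_\tau=\{x\mid P(x,\tau)\le F_*\}$ decrease as $\tau$ grows, and their intersection is $X_*$. For any $\eta>0$, the compact set $\{x\mid\rho(x,X_*)=\eta\}$ therefore misses $Y_\tau$ when $\tau$ is large. By convexity, $Y_\tau$ then lies within $\eta$ of $X_*$.

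Fix $x_*\in X_*$. From some stage on, all the sets $Y_\tau$ lie in one ball $U(x_*,R)$. By (4), a step taken from outside this ball increases $\|x_s-x_*\|^2$ by at most $\alpha_s^2$. A step taken from inside ends in $U(x_*,R+1)$. Since $\sum\alpha_s^2<1$, the iterates are bounded.

Take a ball containing $U(x_*,R)$ and the unit neighbourhoods of all iterates. There is a constant $K\ge1$ such that, on this ball and for $\tau\ge1$, both the norm and the Lipschitz constant of $P_x$ are at most $K\tau$. For large $\nu$, stage $\nu$ is thus a run for $f=P(\cdot,\tau)$ that is regular at level $K\tau\varepsilon$, with $V=E_n$. The function $f$ attains its minimum in $Y_\tau$, within distance $q$ of the starting point of the stage. By Lemma 6, the last point $x$ satisfies $\|P_x\|\le4K\tau\varepsilon$. In particular,

$$\|P_x(x,\tau)\|=O(2^{-q/4}). \tag{18}$$

By convexity,

$$F(x)+\tau S(x)\le F_*+\|P_x(x,\tau)\|\,\|x-x_*\|. \tag{19}$$

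Hence $F(x)-F_*\le O(2^{-q/4})$. Since $F_*-F(x)$ is bounded, (19) also gives $S(x)=O(2^{-q/4})$. The constraint violations are therefore $O(2^{-q/8})$, and $(x,\tau)$ is a $2^{-q/10}$-solution for large $\nu$. The bounds on the number of steps follow on taking the first $\nu$ with $2^\nu\ge10\log_2(1/\delta)$.

Every limit point of the last points of the stages thus belongs to $X_*$. By Lemma 2, the distance to $Y_\tau$ during a stage never exceeds the distance from its starting point to $X_*$ plus $q^{-6}$. As the sets $Y_\tau$ shrink to $X_*$, we conclude that $\rho(x_s,X_*)\to0$. The theorem is proved.

Convergence from arbitrarily distant points forces $\sum\alpha_s=\infty$. The step lengths therefore satisfy all the conditions placed on them in [2], except monotonicity.

A simple example shows the roles of normalization and smoothness. Consider the problem in two variables

$$\text{minimize }\eta^4/4\quad\text{subject to}\quad\xi=0,$$

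and start with $\eta_0=1/2$. The ordinary iteration $x_{s+1}=x_s-t_sP_x$, with $0<t_s\le1$, gives $\eta_{s+1}=\eta_s-t_s\eta_s^3$. Then $\eta_{s+1}^{-2}\le\eta_s^{-2}+4$, and the error in the objective is at least $1/(64(s+1)^2)$.

Now use the exact penalty $\eta^4/4+\tau_s|\xi|$ in (3), with any prescribed $\tau_s\ge1$ and $\alpha_s\le1$. For all but countably many $\xi_0$, the iterates never meet the line $\xi=0$. The same recursion then holds with $t_s=\alpha_s(\tau_s^2+\eta_s^6)^{-1/2}\le1$, and so does the same lower bound. Thus Theorem 2 holds for the ill-conditioned smooth penalty and fails for the exact one.

## Problems with Few Constraints

For general convex objectives some dependence on $n$ is unavoidable, by the lower bounds for first-order methods [12]. The ill-conditioning caused by the penalty, however, is confined to the directions of the constraint gradients. Condition (12) lets us use this fact.

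**Theorem 3** Let $K\ge1$ and $m\ge e+c+1$. Assume the following.

1) $F$ is strongly convex with modulus $1/K$, and $F_x$ and all $h^i_x$ are Lipschitz with constant $K$.

2) There is a point $\bar x$ with $g(\bar x)=0$ and $h^i(\bar x)\le-1/K$ for all $i$.

3) The vectors $x_0-\bar x$, $F_x(\bar x)$, $g^i_x$ and $h^i_x(\bar x)$ have norms at most $K$.

Apply method (3) with the schedule of order $m$. Then stage $\nu$ ends in a $2^{-q/10}$-solution for all $\nu\ge\nu_0$, where $\nu_0$ depends only on $m$ and $K$. Thus the first bound of Theorem 2 holds uniformly in $n$, with no rank condition on the constraints.

In this proof, all constants and the meaning of "large $\nu$" depend only on $m$ and $K$. Outside $U(\bar x,2K^2)$, strong convexity gives $P(x,\tau)\ge F(x)>F(\bar x)=P(\bar x,\tau)$. So this ball contains the solution $x_*$ and the minimizer $x_\tau$ of $f=P(\cdot,\tau)$. As in the preceding proof, all iterates lie in $U(\bar x,2K^2+2)$. On $U(\bar x,2K^2+3)$, the norm and the Lipschitz constant of $P_x$ are at most $K_1\tau$.

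We first bound the dual estimates on average. By (2) and convexity, at each iterate

$$(P_x,x-\bar x)\ge(F_x,x-\bar x)+\tau\|g(x)\|^2+\sum_iw^i\big(h^i(x)-h^i(\bar x)\big)\ge-K_2+\frac1K\sum_iw^i .$$

Sum (4) with $z=\bar x$ over any part of a stage, leading from $x'$ to $x''$ with string $\sigma$ and time $T$. Since the iterates are bounded and $\|\sigma\|\le1$, we get

$$\sum_st_s\Big(1+\sum_iw^i(x_s)\Big)\le K_3\big(T+\|x''-x'\|+\|\sigma\|\big). \tag{20}$$

Consider a string $H_I(r)$ in stage $\nu$, with $2^{-q/2}\le r\le q$. Put $\ell=r/q^{16}$ and $\gamma=r/(4K)$. We claim that, for large $\nu$, every copy of $D_I(\ell)$ in it descends at $(\ell,\gamma)$.

Suppose that a copy starting at $y$ does not. By Lemma 2, it never enters $C(\mu(y,\ell))$. By (4), with $z$ a minimizer on $U(y,\ell)$, it stays in $U(y,3\ell)$. Let $V$ be the span of the gradients of $F$, $g^i$ and $h^i$ at $y$, so that $\dim V\le m$. Along this copy, (2) gives

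$$\rho(P_x(x_s,\tau),V)\le3K\ell\Big(1+\sum_iw^i(x_s)\Big).$$

For large $\nu$ we have $3KK_3\ell\le\min[\gamma/q^2,\,1/q]$, so (20) implies (12). We also have $K_1\tau\le1/\varepsilon$ and $\gamma\ge\max[\varepsilon,\,K_1\tau\varepsilon]$, which give (10) and (11). The copy is therefore regular at level $\gamma$, and it descends by Lemma 6. This contradiction proves the claim.

If the run of $H_I(r)$ starts in $U(x_\tau,r)$, it stays in $U(x_\tau,2r)$ by (4). By Lemma 4a), it comes within $\ell$ of $Z(\gamma)$. Strong convexity gives $Z(\gamma)\subset U(x_\tau,r/4)$. By (4) again, the run ends in $U(x_\tau,r/2)$.

For large $\nu$ the stage starts within $q$ of $x_\tau$. We can therefore apply this argument for $r=q,q/2,\dots$, until $r<2^{-q/2}$. The remaining string has size less than $2^{-q/2}$, so the stage ends within $2\cdot2^{-q/2}$ of $x_\tau$. There $\|P_x\|\le2K_12^{-q/4}$, which is (18). Inequality (19) finishes the proof as before.

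## Sets of Equations and Linear Programming

Let the convex system $g(x)=0$, $h(x)\le0$ have a solution $x_*$ within $R$ of $x_0$. Apply Theorem 1 to $f=S$, with $\Lambda$ a Lipschitz constant of $S_x$ on $U(x_*,2R)$. After at most $2^{165n\nu^2}$ steps we have $S(x_N)\le6\Lambda R^22^{-q}$. Here the solution set need not be bounded or have an interior point.

Next consider the linear program

$$\text{maximize }(b,y)\quad\text{subject to}\quad A^Ty\le d,$$

where $A$ is an $m\times n$ matrix. Its penalty function is

$$f(y)=-(b,y)+\tfrac\tau2\|(A^Ty-d)_+\|^2 .$$

The gradient equals $Ax-b$, where $x=\tau(A^Ty-d)_+\ge0$, and it is Lipschitz with constant $\tau\|A\|^2$. Suppose that $f$ has a minimizer within $R$ of the starting point. Theorem 1 gives $\|Ax-b\|\le\delta$ after at most $2^{165m\nu^2}$ steps, provided that

$$2^\nu\ge\max\big[\,800m,\ \log_2(4\tau\|A\|^2R/\delta)\,\big].$$

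The number of inequalities enters this bound only through $\|A\|$ and $R$. For fixed $m$, the bound grows more slowly than every positive power of the penalty coefficient. The growth of this coefficient therefore does not force a power-law cost on the simplified method. We do not know whether a fixed deterministic schedule can reduce the square of the double logarithm in our estimates to its first power.
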